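# Sequential Tests for All Thresholds at Once: From the Lowest Mean to Game Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence sequence for the lowest of $K$ means is a family of sequential tests, one per threshold, all run on the same samples. The optimal way to sample, however, depends on the threshold. We ask by what factor a single sampling rule must exceed the optimal sample complexity in order to serve every threshold, and we determine this price on every instance. A rule that knows the confidence level pays less than $2$ for a minimum and at most $2e$ for the value of any min–max tree. Both constants are sharp. A rule that knows neither the threshold nor the confidence level pays, for a minimum, a Shtarkov sum whose worst case is exactly $1+\frac12+\dots+\frac1K$. On trees its price becomes polynomial. We find the exact one-sided prices of complete trees and, for Gaussian arms, the growth exponent at every depth.

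## 1 Introduction

We study adaptive sampling for learning the minimum $\mu^*=\min_a\mu_a$ of $K$ unknown means and, more generally, the value of a game tree with these means at its leaves. Kaufmann, Koolen and Garivier [11] approach this task through a test: decide, with error probability at most $\delta$, on which side of a threshold $\gamma$ the minimum lies. They compute the optimal sample complexity $T(\gamma)\ln(1/\delta)$ and attain it with Murphy Sampling, a rule that uses $\gamma$ but not $\delta$.

One of their motivations is that such tests can be inverted into confidence intervals. But inversion applies all the tests to one stream of data, whereas Murphy Sampling produces a different stream for each $\gamma$. This leads to our question: *how close to optimal can one stream be for all thresholds simultaneously?*

Adaptive testing goes back to Chernoff [3]. Asymptotically optimal algorithms now exist for very general identification problems [9, 6, 7, 8], including thresholding the value of a tree [14]. Near-optimal finite-confidence bounds are known for finding an arm beyond a threshold [13]. In all these works the question to be answered is an input of the sampling rule. The intervals for minima in [11, 10] are valid under any sampling rule, and leave its choice open. Two benchmarks in [11], LCB and Thompson Sampling, do ignore $\gamma$, and each is shown there to be optimal on only one side of $\mu^*$. We know of no earlier bound on the best possible compromise.

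The table gives the worst-case price, that is, the supremum over instances of the unavoidable factor in front of $T(\gamma)\ln(1/\delta)$. The first row is known and the other two are new. We write $H_K=\sum_{r\le K}1/r$.

| The sampling rule knows | Minimum of $K$ means | Min–max trees |
|---|---|---|
| $\gamma$ | $1$ | $1$ |
| $\delta$ only | below $2$, with limit $2$ as $K\to\infty$ | $2e$ |
| neither | $H_K$ | $K^{k/(k+1)}$ up to a factor $O_k(\ln K)$ |

The last entry is for Gaussian trees with at most $K$ leaves and depth $2k$ or $2k+1$.

Our first contribution reduces both prices to deterministic programs and gives strategies that attain them on every instance. Our second is the solution for the minimum. Our third is the solution for trees, where knowing $\delta$ separates a constant price from a polynomial one. Logarithmic prices also occur in fixed-budget identification [2, 5], where they come from not knowing the means. Our lower bounds persist even if the sampling rule is designed for the true means.

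Section 2 defines the problem and Section 3 gives the reduction. Section 4 treats the minimum and Section 5 treats trees. The longer proofs are in the appendices.

## 2 Setup

The $K$ arms belong to a one-parameter exponential family with open natural parameter space. Their means $\mu_1,\dots,\mu_K$ lie in the open interval $\mathcal I$ of possible means, and $d(x,y)$ is the Kullback–Leibler divergence from mean $x$ to mean $y$. The function $d$ is smooth and increases when either argument moves away from the other. It tends to infinity when $y$ tends to an end of $\mathcal I$. As $x,y\to v\in\mathcal I$, it is equivalent to a positive multiple of $(x-y)^2$.

The arms are the leaves of a known tree whose internal nodes are labelled min or max. Its value is $V=V(\mu)$, so the problem of [11] is that of a single min node. After merging adjacent nodes with equal labels, we may assume that the labels alternate.

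A *certificate* is a set of leaves obtained by descending from the root, keeping all children of each min node and one child of each max node. A *cut* is obtained with the two roles exchanged. Every cut meets every certificate, and
$$V=\max_{P\text{ certificate}}\ \min_{a\in P}\mu_a=\min_{C\text{ cut}}\ \max_{a\in C}\mu_a .$$

For $\gamma<V$, put $d_a(\gamma)=d(\mu_a,\gamma)\mathbf 1\{\mu_a>\gamma\}$. For $n\in\mathbb R_+^K$ define the *evidence* and the *characteristic time*
$$F(n,\gamma)=\min_{C\text{ cut}}\sum_{a\in C}n_ad_a(\gamma),\qquad T(\gamma)=\min_{P\text{ certificate}}\sum_{a\in P}\frac1{d_a(\gamma)} .$$
Thus $F(n,\gamma)$ is the infimum of $\sum_an_ad(\mu_a,\lambda_a)$ over $\{\lambda:V(\lambda)\le\gamma\}$. The *oracle weights* are $w_a^*(\gamma)=1/(T(\gamma)d_a(\gamma))$ on a minimizing certificate and zero elsewhere, with ties broken in a fixed order. In terms of the children $i$ of the root,
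$$F=\min_iF_i,\quad T=\sum_iT_i\quad\text{(min node)},\qquad F=\sum_iF_i,\quad T=\min_iT_i\quad\text{(max node)},\tag{1}$$
where $F_i=0$ and $T_i=\infty$ for a child of value at most $\gamma$. For $\gamma>V$, exchange cuts with certificates and use $\mathbf 1\{\mu_a<\gamma\}$. Every statement about one side has a mirror image on the other.

**Notation.** We write $L=\ln(1/\delta)$ and $|n|=\sum_an_a$. After $t$ rounds, $N(t)$ is the vector of draw counts and $\hat\mu(t)$ that of empirical means. We extend $N$ to real $t$ linearly. A subscript, as in $F_\theta$, replaces $\mu$ by $\theta$.

**Lemma 1.**

1. $F(\cdot,\gamma)$ is nondecreasing, positively homogeneous and concave, hence superadditive. It does not decrease when $\gamma$ moves away from $V$.
2. $F(n,\gamma)\le|n|/T(\gamma)$, with equality at $n=w^*(\gamma)$.
3. Let $\gamma<V$, and let $P$ be a *principal* certificate, meaning one whose means are all at least $V$. Then $F(\mathbf 1_P,\gamma)\ge d(V,\gamma)$ and $1\le T(\gamma)\,d(V,\gamma)\le|P|$.
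4. For each $u>0$ there are unique thresholds $\gamma_u^-<V<\gamma_u^+$ with $T(\gamma_u^\pm)=u$. They move continuously towards $V$ as $u$ grows.

*Proof.* Item 1 follows from the definition. The inequality in item 2 follows from (1) by induction. The equality in item 2 and the bound on $F$ in item 3 hold because cuts meet certificates. Every certificate contains a mean at most $V$, which gives the lower bound on $T$, and using $P$ gives the upper bound. Finally, on each side $T$ is continuous and strictly monotone, with limit $0$ at the end of $\mathcal I$ and $\infty$ at $V$. ∎

By item 2 and [9], a $\delta$-correct test for $\gamma$ needs $(1-o(1))T(\gamma)L$ samples in expectation.

A *strategy* consists of a sampling rule, run indefinitely, together with a stopping time $\tau_{\gamma,\delta}$ and a decision for each $\gamma$. On every instance whose value differs from $\gamma$, the probability of stopping with the wrong decision must be at most $\delta$. The strategy is *threshold-free* if its sampling rule does not depend on $\gamma$. It is *oblivious* if its sampling rule depends on neither $\gamma$ nor $\delta$. Oblivious data can therefore be analysed afterwards at any threshold and any confidence level.

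A strategy has *price at most $\rho$ at $\mu$* if, for all $\gamma\ne V$ and $\varepsilon>0$,
$$\lim_{\delta\to0}\mathbb P_\mu\big(\tau_{\gamma,\delta}\le(1+\varepsilon)\rho\,T(\gamma)L\big)=1.\tag{2}$$
We also consider the version in expectation:
$$\limsup_{\delta\to0}\ \mathbb E_\mu[\tau_{\gamma,\delta}]/L\le\rho\,T(\gamma)\qquad\text{for all }\gamma\neq V.\tag{3}$$

## 3 Lower Bounds

A *schedule* is a coordinatewise nondecreasing path $n:[0,\infty)\to\mathbb R_+^K$ with $|n(t)|=t$. It describes the draw counts in units of $L$. Define
$$\rho_{\rm f}(\mu)=\min\big\{\rho:\text{some schedule has }F(n(\rho T(\gamma)),\gamma)\ge1\text{ for all }\gamma\ne V\big\},$$
$$\rho_{\rm o}(\mu)=\min\big\{|w|:w\in\mathbb R_+^K,\ F(w,\gamma)\ge1/T(\gamma)\text{ for all }\gamma\ne V\big\}.$$
The second program is the first one restricted to straight lines. Lemma 1 gives $1\le\rho_{\rm f}\le\rho_{\rm o}\le K$. Schedules are $1$-Lipschitz, so they form a compact set under locally uniform convergence, and both minima are attained.

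**Theorem 2.** *A threshold-free strategy satisfying (2) at $\mu$ has $\rho\ge\rho_{\rm f}(\mu)$. An oblivious strategy satisfying (2) or (3) at $\mu$ has $\rho\ge\rho_{\rm o}(\mu)$.*

The proof is in Appendix A. The two programs differ because of deadlines. When $\delta$ is known, each threshold has its own deadline, and the thresholds can be served in turn. When $\delta$ is unknown, every large time is the deadline of every threshold for some $\delta$.

### 3.1 Matching Algorithms

We use a generalized likelihood ratio stopping rule. Once every arm has been drawn, let $Z_t(\gamma)=F_{\hat\mu(t)}(N(t),\gamma)$, with $Z_t(\gamma)=0$ if $V(\hat\mu(t))=\gamma$. The test for $\gamma$ stops when
$$Z_t(\gamma)\ge\beta(t,\delta):=\Big(1+\frac1L\Big)\Big(L+K\ln(2L+2)+2K\ln(t+1)\Big),\tag{4}$$
and reports the side of $\gamma$ on which $V(\hat\mu(t))$ lies.

**Theorem 3.** *Under any threshold-free sampling rule, with probability at least $1-\delta$, the rule (4) makes no error at any threshold. Combined with (4), one threshold-free sampling rule satisfies (2) and (3) with $\rho=\rho_{\rm f}(\mu)$ at every $\mu$. One oblivious sampling rule does so with $\rho=\rho_{\rm o}(\mu)$.*

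The rules track a solution of the relevant program at an estimate of $\mu$, as described in Appendix B. It remains to evaluate the two programs.

## 4 The Lowest Mean

In this section $V=\mu^*$. For $\gamma<\mu^*$ the oracle weights are those of [11]:
$$w_a^*(\gamma)=\frac{1/d(\mu_a,\gamma)}{\sum_j1/d(\mu_j,\gamma)}.$$

**Theorem 4.** *For every $\mu$,*
$$\rho_{\rm o}(\mu)=\sum_{a=1}^K\ \sup_{\gamma<\mu^*}w_a^*(\gamma),\qquad\text{and}\qquad\sup_\mu\rho_{\rm o}(\mu)=H_K .$$

*Proof.* Let $s_a=\sup_{\gamma<\mu^*}w_a^*(\gamma)$. For $\gamma<\mu^*$, the constraint $F(w,\gamma)\ge1/T(\gamma)$ says that $w_a\ge w_a^*(\gamma)$ for all $a$. Together, these constraints say that $w\ge s$.

Letting $\gamma\uparrow\mu^*$ shows that $s$ gives total weight at least $1$ to the arms of mean $\mu^*$. So for $\gamma>\mu^*$ we have $F(s,\gamma)\ge d(\mu^*,\gamma)=1/T(\gamma)$. Hence $s$ is optimal.

Sort the means increasingly. Then $w_1^*(\gamma)\ge\dots\ge w_K^*(\gamma)$, and so $s_a\le1/a$. For sharpness, fix $v\in\mathcal I$ and take $\mu_a=v+\epsilon^{2(K-a)+2}$. At $\gamma=v-\epsilon^{2(K-a)+1}$, the first $a$ divergences are asymptotically equal as $\epsilon\to0$, and the others are of larger order. Thus $s_a\to1/a$ for each $a$. ∎

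The formula is the Shtarkov sum [15] of the oracle weights, and the optimal allocation is their normalized maximum likelihood distribution. The proof also gives a simple rule with the best worst-case price:

> **Harmonic Sampling.** Give weight $1/(rH_K)$ to the arm with the $r$-th lowest empirical mean.

Weights of this shape are familiar from Successive Rejects [1].

The logarithm does not require extreme instances. For equally spaced Gaussian means $\mu_a=a$, the bound $\sum_{j\ge a}j^{-2}\le1/(a-\frac12)$ gives $w_a^*(1-a)\ge1/(4a-2)$. Hence $\rho_{\rm o}\ge H_K/4$.

Knowing $\delta$ removes the logarithm. The schedule below superposes the limiting behaviours of the Thompson Sampling and LCB benchmarks of [11].

**Theorem 5.** *For every $\mu$, $\rho_{\rm f}(\mu)\le2-1/K$. Moreover, $\sup_\mu\rho_{\rm f}(\mu)\to2$ as $K\to\infty$.*

*Proof.* Let arm $1$ be minimal. Set $m_1(u)=u$ and $m_a(u)=1/d(\mu_a,\gamma_u^-)$ for $a>1$. This path is continuous and nondecreasing, and $F(m(u),\gamma_u^\pm)\ge1$. Since $w_1^*\ge1/K$,
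$$|m(u)|=2u-u\,w_1^*(\gamma_u^-)\le(2-1/K)u .$$
Parametrizing $m$ by its total mass gives the required schedule.

For the lower bound, fix $x<y$ and take $\mu=(x,y,\dots,y)$. Let $u=1/d(x,y)$, so that $\gamma_u^+=y$. If a schedule has price $\rho$, the vector $n=n(\rho u)$ must satisfy $n_1\ge u$ because of $\gamma_u^+$. It must satisfy $n_a\ge1/d(y,\gamma_u^-)$ for $a>1$ because of $\gamma_u^-$. Summing,
$$\rho u\ge2u-1/d(x,\gamma_u^-).$$
Since $(K-1)/d(y,\gamma_u^-)\le u$, the threshold $\gamma_u^-$ tends to the lower end of $\mathcal I$ as $K\to\infty$. The last term therefore vanishes. ∎

## 5 Game Trees

### 5.1 Known Confidence Level

On a tree, the cheapest certificate changes with $\gamma$, so earlier samples may become useless. Yet a constant price is still possible. The idea is to aim at the thresholds that an oracle could just have settled with the samples spent so far on each side.

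> **Sliding Oracle.** At time $t$, sample with weights $\frac12w^*(\gamma_u^-)+\frac12w^*(\gamma_u^+)$, where $u=t/(2L)$.

**Theorem 6.** *For every tree and every $\mu$, $\rho_{\rm f}(\mu)\le2e$. In every exponential family, the supremum of $\rho_{\rm f}$ over trees of depth three and their instances equals $2e$.*

*Proof of the upper bound.* The Sliding Oracle has schedule
$$n(t)=\int_0^{t/2}\big(w^*(\gamma_s^-)+w^*(\gamma_s^+)\big)\,ds .$$
For $s\ge u$, Lemma 1 gives
$$F(w^*(\gamma_s^\pm),\gamma_u^\pm)\ge F(w^*(\gamma_s^\pm),\gamma_s^\pm)=1/s.\tag{5}$$
By superadditivity, $F(n(2eu),\gamma_u^\pm)\ge\int_u^{eu}ds/s=1$. ∎

The lower bound is proved in Appendix C. The constant $e$ is also the optimal ratio in randomized online bidding [4]. Here the additivity of evidence at max nodes plays the role of randomization.

### 5.2 Unknown Confidence Level

Inequality (5) also helps an oblivious rule, provided that the thresholds of interest have comparable difficulty.

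**Lemma 7.** *For $u>0$ and $R\ge1$, some vector $w$ of mass $1+\ln R$ satisfies $F(w,\gamma)\ge1/T(\gamma)$ for all $\gamma<V$ with $T(\gamma)\in[u,Ru]$.*

*Proof.* Take $w=w^*(\gamma_{Ru}^-)+\int_u^{Ru}w^*(\gamma_s^-)\,ds/s$. By (5),
$$F(w,\gamma)\ge\frac1{Ru}+\int_{T(\gamma)}^{Ru}\frac{ds}{s^2}=\frac1{T(\gamma)}.\qquad∎$$

Over all thresholds the price can be much larger. Let $\rho_{\rm o}^-$ and $\rho_{\rm o}^+$ be the values of the oblivious program restricted to $\gamma<V$ and to $\gamma>V$. They are the prices of lower and of upper confidence bounds, and
$$\max(\rho_{\rm o}^-,\rho_{\rm o}^+)\le\rho_{\rm o}\le\rho_{\rm o}^-+\rho_{\rm o}^+ .$$

**Theorem 8.** *For the complete $b$-ary tree of depth $D\ge1$ with a max node at the root, in every exponential family,*
$$\sup_\mu\rho_{\rm o}^-(\mu)=b^{\lfloor D/2\rfloor},\qquad\sup_\mu\rho_{\rm o}^+(\mu)=H_b\,b^{\lceil D/2\rceil-1}.$$
*The two values are exchanged if the root is a min node. For fixed $D$ and $b\to\infty$, $\sup_\mu\rho_{\rm o}$ is asymptotic to the larger one.*

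These are the two main terms of the Knuth–Moore count $b^{\lfloor D/2\rfloor}+b^{\lceil D/2\rceil}-1$ for optimal alpha–beta search [12], with the factor $b$ contributed by the root replaced by $H_b$. Only the root enjoys the harmonic saving of Theorem 4.

Unbalanced trees are more expensive still.

**Theorem 9.** *Let $k\ge1$. For Gaussian arms of common variance, every tree with $K$ leaves and depth at most $2k+1$ satisfies*
$$\rho_{\rm o}(\mu)\le2(7k+1)\,H_K\,K^{k/(k+1)} .$$
*In every exponential family and for each $b\ge2$, some tree of depth $2k$ with at most $kb^{k+1}$ leaves has $\sup_\mu\rho_{\rm o}(\mu)\ge b^k$.*

Both theorems are proved in Appendix D. For the lower bounds, we place the means at well separated distances from a point, so that each of many thresholds is cheaply settled by a different leaf. We then exhibit disjoint sets of leaves, one per threshold, each of which must carry its own weight.

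## 6 Discussion

For one threshold, knowing $\delta$ is of no first-order use to the sampler, as Murphy Sampling shows. For all thresholds at once, it reduces the price from $H_K$ to less than $2$ for a minimum, and from a power of $K$ to $2e$ for a tree.

Our results are first-order statements as $\delta\to0$, for a fixed instance and each fixed threshold. By Lemma 7, the polynomial prices require thresholds whose characteristic times span a very wide range. The constants $2$ and $2e$ are attained both in probability and in expectation, but we have proved them optimal only in probability. It would also be interesting to find a posterior sampling rule, in the spirit of Murphy Sampling, that attains $\rho_{\rm f}$ without solving a program.

## References

1. J.-Y. Audibert, S. Bubeck, R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.
2. A. Carpentier, A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
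3. H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.
4. M. Chrobak, C. Kenyon, J. Noga, N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.
5. R. Degenne. On the existence of a complexity in fixed budget bandit identification. COLT, 2023.
6. R. Degenne, W. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.
7. R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.
8. R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
9. A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
10. E. Kaufmann, W. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 2021.
11. E. Kaufmann, W. Koolen, A. Garivier. Sequential test for the lowest mean: from Thompson to Murphy sampling. NeurIPS, 2018. arXiv:1806.00973.
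12. D. Knuth, R. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence*, 1975.
13. Z. Li, W. C. Cheung. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.
14. S. Nameki, A. Nakamura, J. Komiyama, K. Tabata. An efficient algorithm for thresholding Monte Carlo tree search. Preprint, 2026.
15. Yu. Shtarkov. Universal sequential coding of single messages. *Problems Inform. Transmission*, 1987.

## A Proof of the Lower Bounds (Theorem 2)

We start with a pathwise form of the usual change of measure.

**Lemma 10.** *Fix $\mu$, $\gamma\ne V$, $M>0$ and $\varepsilon\in(0,1)$, and write $\tau=\tau_{\gamma,\delta}$. For any strategy, as $\delta\to0$,*
$$\mathbb P_\mu\big(\tau\le ML,\ F(N(\tau),\gamma)\le(1-\varepsilon)L\big)\to0 .$$

*Proof.* Say $\gamma<V$. For a cut $C$, obtain $\lambda$ from $\mu$ by replacing $\mu_a$ with $\min(\mu_a,\gamma)$ for $a\in C$. Then $\lambda$ is a limit of instances of value below $\gamma$. Let $A$ be the event that the test stops by time $ML$ and declares $V>\gamma$. Its probability is continuous in the instance, so $\mathbb P_\lambda(A)\le\delta$.

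The log-likelihood ratio of $\mu$ against $\lambda$ at time $t$ is
$$\Lambda_t=\sum_{a\in C}N_a(t)d_a(\gamma)+W_t,$$
where $W$ is a $\mathbb P_\mu$-martingale whose increments have bounded conditional variance. By Doob's inequality, $\max_{t\le ML}|W_t|\le\varepsilon L/2$ with probability tending to one. Moreover,
$$\mathbb P_\mu\big(A,\ \Lambda_\tau\le(1-\varepsilon/2)L\big)\le e^{(1-\varepsilon/2)L}\,\delta\to0 .$$
Sum over the finitely many cuts, and add the probability, at most $\delta$, of a wrong decision. ∎

**Threshold-free strategies.** Assume (2), and fix $\varepsilon$ and a finite set $\Gamma$ of thresholds. By Lemma 10, with probability tending to one the random schedule $n(t)=N(tL)/L$ satisfies
$$F\big(n((1+\varepsilon)\rho T(\gamma)),\gamma\big)\ge1-\varepsilon\qquad\text{for all }\gamma\in\Gamma .$$
So the set of schedules with this property is nonempty. It is closed, and it shrinks as $\Gamma$ grows and $\varepsilon$ decreases. By compactness, one schedule belongs to all these sets. Hence $\rho\ge\rho_{\rm f}$.

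**Oblivious strategies under (2).** Given a large $t$, choose for each $\gamma\in\Gamma$ the value of $\delta$ for which $(1+\varepsilon)\rho T(\gamma)L=t$. The law of $N(t)$ does not depend on this choice. By Lemma 10, with probability tending to one,
$$F(N(t)/t,\gamma)\ge\frac{1-\varepsilon}{(1+\varepsilon)\rho T(\gamma)}\qquad\text{for all }\gamma\in\Gamma .$$
Compactness of the simplex gives a probability vector $w$ such that $\rho w$ is feasible. Hence $\rho\ge\rho_{\rm o}$.

**Oblivious strategies under (3).** Let $w$ be a limit point, as $S\to\infty$, of the probability vectors
$$w_S=\frac1{\ln S}\int_1^S\mathbb E_\mu\Big[\frac{N(t)}t\Big]\frac{dt}t .$$
Fix $\gamma$ and $M\ge1$. Put $f(t)=F(N(t),\gamma)$ and $\sigma(y)=\inf\{t:f(t)\ge y\}$. Lemma 10 gives $\mathbb E[\sigma((1-\varepsilon)L)\wedge ML]\le\mathbb E[\tau]+o(L)$ for every $\varepsilon$. Therefore $\limsup_{y\to\infty}\mathbb E[\sigma(y)\wedge My]/y\le\rho T(\gamma)$, and
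$$J:=\int_1^S\mathbb E[\sigma(y)\wedge My]\,\frac{dy}{y^2}\le(\rho T(\gamma)+o(1))\ln S .$$
On the other hand, $\sigma(y)\wedge My=\int_0^\infty\mathbf 1\{y>\max(f(t),t/M)\}\,dt$. Fubini's theorem, followed by Jensen's inequality for the convex function $1/(F(\cdot,\gamma)+1/M)$, gives
$$J\ge\mathbb E\int_M^S\Big(\frac1{f(t)+t/M}-\frac1S\Big)dt\ge\frac{\ln S}{F(w_S,\gamma)+1/M}-M\ln M-1 .$$
Let $S\to\infty$ along the chosen subsequence, and then let $M\to\infty$. We obtain $F(\rho w,\gamma)\ge1/T(\gamma)$, and $w$ does not depend on $\gamma$. ∎

## B Analysis of the Matching Algorithms (Theorem 3)

**Correctness.** Let $\hat\mu_{a,j}$ be the mean of the first $j$ observations of arm $a$. By Chernoff's bound, $Y_{a,j}=j\,d(\hat\mu_{a,j},\mu_a)$ has tail at most $2e^{-x}$. With $s=L/(L+1)$, this gives $\mathbb Ee^{sY_{a,j}}\le2L+2$. For a fixed vector $n$ of positive integers, independence across arms yields
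$$\mathbb P\Big(\sum_aY_{a,n_a}\ge\beta(|n|,\delta)\Big)\le\delta(|n|+1)^{-2K}\le\delta\prod_a(n_a+1)^{-2}.$$
These bounds sum to less than $\delta$. A wrong decision at time $t$, for any $\gamma$, implies
$$\beta(t,\delta)\le Z_t(\gamma)\le\sum_aY_{a,N_a(t)}.$$
This proves the first claim.

**The sampling rules.** We combine cumulative tracking [9] with an optimistic choice of instance, as in [7]. Given target probability vectors $v_1,v_2,\dots$, let
$$U_a(t)=\sum_{s\le t}\Big((1-s^{-1/4})v_{s,a}+\frac{s^{-1/4}}K\Big).$$
At round $t$, draw an arm maximizing $U_a(t)-N_a(t-1)$. This maximum is positive, so by induction $N_a(t)\le U_a(t)+1$ for all $a$. As both vectors sum to $t$, we get $N_a(t)\ge U_a(t)-K$. Consequently,
$$N_a(t)\ge t^{3/4}/K-K,\qquad N_a(t)\ge\sum_{s\le t}v_{s,a}-O(t^{3/4}).\tag{6}$$

Let $\rho(\cdot)$ stand for $\rho_{\rm o}$ or $\rho_{\rm f}$. Round $\hat\mu(t-1)$ to the grid $t^{-1/4}\mathbb Z^K$, and let $B_t\subseteq\mathcal I^K$ be the sup-norm ball of radius $2t^{-1/4}$ around the result. Choose $\theta_t\in B_t$ with $\rho(\theta_t)\le\inf_{B_t}\rho+1/t$, together with a solution of its program. If $B_t$ is empty or undefined, use a fixed default instance. There are countably many balls, so these choices are measurable.

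- The oblivious rule takes $v_t=w/|w|$, where $w$ is the solution for $\theta_t$.
- The threshold-free rule uses uniform targets before $t_0=\lceil\sqrt L\rceil$. It then freezes $\theta=\theta_{t_0}$ and its schedule $n$. With $L'=L+L^{15/16}$, it takes $v_t=L'\big(n(t/L')-n((t-1)/L')\big)$.

**Sample complexity.** Fix $\mu$, $\gamma\ne V$ and $\varepsilon>0$, and write $\rho=\rho(\mu)$ and $T=T(\gamma)$. Constants below may depend on these. Let $E_s$ be the event that $\|\hat\mu(t-1)-\mu\|_\infty\le t^{-1/4}$ for all $t\ge s$. By (6), Chernoff's bound and a union bound,
$$\mathbb P(E_s^c)\le Ce^{-cs^{1/4}} .$$
On $E_s$, for all $t\ge s$, we have $\mu\in B_t$. Hence $\rho(\theta_t)\le\rho+1/t$ and $\|\theta_t-\mu\|_\infty\le4t^{-1/4}$. Near $\mu$, the map $\theta\mapsto T_\theta(\gamma)$ is continuous, and $\theta\mapsto F_\theta(n,\gamma)$ is Lipschitz with constant $O(|n|)$.

Consider the oblivious rule. On $E_{\sqrt t}$ we have $F(v_s,\gamma)\ge(1-o(1))/(\rho T)$, uniformly for $s\ge\sqrt t$. Superadditivity and (6) give
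$$Z_t(\gamma)\ge(1-o(1))\,t/(\rho T),$$
with a deterministic $o(1)$ as $t\to\infty$. For small $\delta$ and all $t\ge\lfloor(1+\varepsilon)\rho TL\rfloor$, this exceeds $\beta(t,\delta)$. For such $t$ we thus have $\mathbb P(\tau>t)\le\mathbb P(E_{\sqrt t}^c)$. The right side is summable, which proves (2) and (3).

Consider the threshold-free rule at $t_1=\lfloor(1+\varepsilon)\rho TL\rfloor$. On $E_{t_0}$, for small $\delta$, we have $t_1/L'\ge\rho(\theta)T_\theta(\gamma)$. By (6), $F_\theta(N(t_1),\gamma)\ge L'-O(L^{3/4})$. Since $\|\theta-\hat\mu(t_1)\|_\infty=O(L^{-1/8})$,
$$Z_{t_1}(\gamma)\ge L'-O(L^{7/8})\ge\beta(t_1,\delta).$$
This proves (2). For $t\ge L^2$, on $E_t$, the first bound in (6) alone gives $Z_t(\gamma)\ge ct^{3/4}\ge\beta(t,\delta)$. Hence
$$\mathbb E[\tau]\le t_1+(L^2+1)\,\mathbb P(E_{t_0}^c)+\sum_{t\ge L^2}\mathbb P(E_t^c)=t_1+o(1),$$
which proves (3). ∎

Optimism was used only to ensure $\rho(\theta_t)\le\rho+1/t$. Harmonic Sampling and the Sliding Oracle have prices at most $H_K$ and $2e$ at every $\theta$. To obtain those guarantees, one may simply take $\theta_t$ to be the vector of empirical means in the rules above.

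## C Sharpness of $2e$ (Theorem 6)

**The tree.** Fix $q>1$, an integer $M$, a number $\varepsilon>0$, and means $x^-<v<x^+$. Choose
$$x^-<g_0<g_1<\dots<g_M<v<h_M<\dots<h_1<h_0<x^+,$$
with all $g_i$ and $h_i$ so close to $v$ that $d(x^\pm,\gamma)$ is within a factor $\sqrt{1+\varepsilon}$ of $d(x^\pm,v)$ for $\gamma\in[g_0,h_0]$. For a large number $A$, build the following nodes.

- For $j\le M$, *row $j$* is the minimum of one leaf of mean $g_j$ and $\lceil Aq^jd(x^+,v)\rceil$ leaves of mean $x^+$.
- For $j\le M$, *column $j$* is the maximum of one leaf of mean $h_j$ and $\lceil Aq^jd(x^-,v)\rceil$ leaves of mean $x^-$.
- *Row $M+1$* is the minimum of all the columns and $\lceil Aq^{M+1}d(x^+,v)\rceil$ leaves of mean $x^+$.

The root is the maximum of the $M+1$ rows. The tree has depth three and value $h_M$.

Let $1\le i\le M$. Row $i$ is a certificate whose means all exceed $g_{i-1}$. Column $i$, together with the leaves $g_1,\dots,g_M$, is a cut whose means are all below $h_{i-1}$. The leaves $g_j$ and $h_j$ contribute amounts independent of $A$ to the characteristic times. So for $A$ large,
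$$T(g_{i-1})\le(1+\varepsilon)Aq^i,\qquad T(h_{i-1})\le(1+\varepsilon)Aq^i .$$

**The constraints.** Take a schedule of price $\rho$. Let $y_j(t)$ be its mass on the $x^+$ leaves of row $j$, and $z_j(t)$ its mass on the $x^-$ leaves of column $j$. Put $t_0=0$ and $t_i=(1+\varepsilon)\rho Aq^i$ for $i\geq 1$.

At the threshold $g_{i-1}$, rows $j<i$ provide no evidence. The evidence of any other row is at most the average evidence of its $x^+$ leaves. At the threshold $h_{i-1}$, the evidence of the root is at most that of row $M+1$. This is the sum of the evidences of the columns $j\ge i$, which are bounded in the same way. The constraints of the program therefore imply
$$\sum_{j\ge i}\frac{y_j(t_i)}{Aq^j}\ge\frac1{1+\varepsilon},\qquad\sum_{j\ge i}\frac{z_j(t_i)}{Aq^j}\ge\frac1{1+\varepsilon}\qquad(1\le i\le M).$$

**Summing them.** Add these $2M$ inequalities. A unit of mass added to $y_j$ or $z_j$ during $(t_{l-1},t_l]$ appears only in the inequalities with $l\le i\le j$. Since $\max_{x\ge0}xq^{-x}=1/(e\ln q)$, its contribution is at most
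$$\frac{(j-l+1)_+}{Aq^j}\le\frac1{Aq^{l-1}\,e\ln q}.$$
The total mass added in that period is at most $t_l-t_{l-1}$. Hence
$$\frac{2M}{1+\varepsilon}\le\sum_{l=1}^M\frac{t_l-t_{l-1}}{Aq^{l-1}e\ln q}=\frac{(1+\varepsilon)\rho\,\big(M(q-1)+1\big)}{e\ln q}.$$
The resulting lower bound on $\rho$ tends to $2e$ as $\varepsilon\to0$, $M\to\infty$ and then $q\downarrow1$. ∎

## D Oblivious Sampling on Trees (Theorems 8 and 9)

### D.1 Hard Instances

A *script* of length $p$ is a sequence of $p$ states. In each state, every leaf is *high*, *low* or *open*, and a high or low leaf keeps its status in all later states. The script comes with positive integers $\phi_1,\dots,\phi_p$ and pairwise disjoint sets of leaves $C_1,\dots,C_p$ such that, in state $i$:

- some certificate consists of high leaves and at most $\phi_i$ open leaves;
- the leaves of $C_i$ are open, and together with the low leaves they contain a cut.

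**Lemma 11.** *If a tree has such a script, then $\sup_\mu\rho_{\rm o}^-(\mu)\ge\sum_i1/\phi_i$.*

*Proof.* Fix $v\in\mathcal I$ and a small $\epsilon>0$. A leaf that first becomes high in state $i$ receives the mean $v+\epsilon^{2i}$. One that first becomes low in state $i$ receives $v-\epsilon^{2i}$. All other leaves receive $v$.

Let $\gamma_i=v-\epsilon^{2i+1}$. The ratio $d_a(\gamma_i)/d(v,\gamma_i)$ is zero if $a$ is low in state $i$. As $\epsilon\to0$, it tends to $1$ if $a$ is open and to $\infty$ if $a$ is high. Hence $\gamma_i<V$ and, uniformly in $w$,
$$T(\gamma_i)\le\frac{\phi_i+o(1)}{d(v,\gamma_i)},\qquad F(w,\gamma_i)\le(1+o(1))\,d(v,\gamma_i)\sum_{a\in C_i}w_a .$$
A feasible $w$ thus puts mass at least $1/\phi_i-o(1)$ on each of the disjoint sets $C_i$. ∎

Call a tree *$p$-hard* if it has a script of length $p$ with all $\phi_i=1$. A leaf is $1$-hard, and so is a maximum of leaves: leave every leaf open and put them all in $C_1$.

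**Lemma 12.** *Let $X$ be $p$-hard, and let $Z$ be a tree with $(b-1)p$ pairwise disjoint cuts. Let $X_j$ and $Z_j$ denote disjoint copies of them.*

1. *The tree $\max_{j\le b}\min(X_j,Z_j)$ is $bp$-hard.*
2. *The tree $\min_{j\le b}X_j$ has $\sup_\mu\rho_{\rm o}^-\ge pH_b$.*

*Proof.* Start from the last state of $X$. Making all open leaves low creates an entirely low cut, and we then call $X$ *lowered*. Making them all high instead creates an entirely high certificate, and we then call $X$ *raised*.

For item 1, use states $(j,i)$ with $j\le b$ and $i\le p$, in lexicographic order. In state $(j,i)$:

- $X_1,\dots,X_{j-1}$ are lowered, and $X_j$ is in its state $i$;
- $Z_1,\dots,Z_j$ are entirely high;
- all other leaves are open.

Branch $j$ then has a certificate made of high leaves and at most one open leaf. Let $C_{(j,i)}$ consist of the copy of $C_i$ in $X_j$, together with cut number $(j-1)p+i$ of each $Z_{j'}$ with $j'>j$. These sets are open in their respective states, and pairwise disjoint. With the low leaves, $C_{(j,i)}$ contains a cut of every branch, hence a cut of the tree.

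For item 2, use states $(r,i)$, where $r$ decreases from $b$ to $1$ and, for each $r$, $i$ increases from $1$ to $p$. In state $(r,i)$, the copies $j>r$ are raised, copy $r$ is in its state $i$, and the copies $j<r$ are in their first state. There is a certificate made of high leaves and at most $r$ open leaves. For $C_{(r,i)}$ take the copy of $C_i$ in $X_r$, which suffices because a cut of one child is a cut of a min node. Lemma 11 gives the bound $\sum_rp/r$. ∎

### D.2 Proof of Theorem 8

By symmetry it suffices to compute $\sup_\mu\rho_{\rm o}^-$ for both types of root. Let $X^{(D)}$ be the complete max-rooted tree of depth $D$, and put $p_D=b^{\lfloor D/2\rfloor}$. By induction, all its certificates have $p_D$ leaves, and it has $p_D$ pairwise disjoint cuts.

*Max root.* By Lemma 1(3), the indicator of a principal certificate is feasible, so $\rho_{\rm o}^-\le p_D$. Conversely, $X^{(0)}$ and $X^{(1)}$ are $1$-hard. Apply Lemma 12(1) with $X=X^{(D-2)}$ and with $Z$ the minimum of $b-1$ copies of $X$. By induction $X^{(D)}$ is $p_D$-hard, and Lemma 11 gives equality.

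*Min root.* The children are copies of $X^{(D-1)}$, so Lemma 12(2) gives the lower bound $H_bp_{D-1}$. For the upper bound, sort the values of the children as $V_1\le\dots\le V_b$. For $\gamma<V_1$, equation (1) and Lemma 1(3) give
$$T(\gamma)\ge\sum_{i\le r}\frac1{d(V_i,\gamma)}\ge\frac r{d(V_r,\gamma)} .\tag{7}$$
Put weight $1/r$ on each leaf of a principal certificate of child $r$. Then $F_r\ge d(V_r,\gamma)/r\ge1/T(\gamma)$ for all $r$, so this vector is feasible. Its mass is $H_bp_{D-1}=H_bb^{\lceil D/2\rceil-1}$.

Finally, the ratio of the smaller one-sided value to the larger is $H_b/b$ or $1/H_b$, which tends to zero as $b\to\infty$. ∎

### D.3 Proof of Theorem 9

**Lower bound.** Start from a leaf and apply Lemma 12(1) $k$ times, each time with $Z$ a minimum of $(b-1)p$ leaves. The result has depth $2k$ and is $b^k$-hard. Its number of leaves obeys $K_j=b(K_{j-1}+(b-1)b^{j-1})$ with $K_0=1$. Hence $K_k=b^k(1+k(b-1))\le kb^{k+1}$.

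**Upper bound.** We may take $d(x,y)=(x-y)^2/2$. Write $H=H_K$ and $c_k=7k+1$. For a subtree with $\ell$ leaves and value $V$, and for $s\ge1$, define
$$G(s)=\min\Big\{|w|:F(w,\gamma)\ge\min\Big(\frac1{T(\gamma)},\frac{d(V,\gamma)}s\Big)\text{ for all }\gamma<V\Big\}.$$
We prove two statements by induction on $k\ge0$. Both hold trivially for a leaf.

- $(\mathrm A_k)$ A max-rooted subtree of depth at most $2k+1$ has $G(s)\le c_k(H\ell)^{k/(k+1)}s^{-1/(k+1)}$.
- $(\mathrm B_k)$ A min-rooted subtree of depth at most $2k+2$ has $\rho_{\rm o}^-\le c_kH\ell^{k/(k+1)}$.

For $(\mathrm A_0)$, put weight $1/s$ on a largest leaf.

*$(\mathrm A_k)$ implies $(\mathrm B_k)$.* Sort the children by increasing value, and let child $r$ have $\ell_r$ leaves. By (1) and (7),
$$\frac1{T(\gamma)}\le\min\Big(\frac1{T_r(\gamma)},\frac{d(V_r,\gamma)}r\Big).$$
It therefore suffices to use, in child $r$, a vector attaining $G_r(r)$. Hölder's inequality gives
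$$\rho_{\rm o}^-\le c_kH^{k/(k+1)}\sum_r\ell_r^{k/(k+1)}r^{-1/(k+1)}\le c_kH\ell^{k/(k+1)} .$$

*$(\mathrm B_{k-1})$ implies $(\mathrm A_k)$.* Let $m=(H\ell s)^{k/(k+1)}$ and $g=m/s$, so that the goal is $G(s)\le c_kg$. Call a child *large* if it has more than $m$ leaves, and *small* otherwise.

Give each large child its own optimal vector. By $(\mathrm B_{k-1})$, the total mass is at most
$$\sum_{i\text{ large}}c_{k-1}H\ell_i^{1-1/k}\le c_{k-1}H\ell\,m^{-1/k}=c_{k-1}\,g .$$
If there is no small child, we are done by (1). Otherwise let $V'$ be the largest value of a small child, and put $\Delta=V-V'$. The thresholds fall into three ranges.

- If $V'\le\gamma<V$, then $T(\gamma)$ is attained by a large child. The constraint already holds.
- If $\gamma\le V'-\Delta$, then $d(V',\gamma)\ge d(V,\gamma)/4$. Weight $4/s$ on a principal certificate of the best small child satisfies all these constraints. Its mass is at most $4g$.
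- If $V'-\Delta<\gamma<V'$, then Lemma 1(3) gives $T(\gamma)\in[1/(2\Delta^2),2\ell/\Delta^2]$. Lemma 7 satisfies all these constraints with mass $1+\ln(4\ell)\le3H$.

So $G(s)\le(c_{k-1}+4)g+3H$. Weight $1/s$ on a principal certificate of the whole subtree also gives $G(s)\le\ell/s$. Since $k\ge1$,
$$\min(\ell/s,\,3H)\le3(\ell/s)^{1/(k+1)}H^{k/(k+1)}\le3g .$$
Combining these bounds gives $G(s)\le(c_{k-1}+7)g=c_kg$, which completes the induction.

By Lemma 1(3), $G(1)=\rho_{\rm o}^-$. Thus every tree of depth at most $2k+1$ has $\rho_{\rm o}^-\le c_kHK^{k/(k+1)}$, whatever its root. The same bound holds for $\rho_{\rm o}^+$ by symmetry, and adding the two proves the theorem. ∎
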